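\documentclass[12pt,reqno]{amsart}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ex}{\mathbb E}
\newcommand{\opt}{C_{\max}^{*}}

\title[Approximation thresholds for job shops with conflict graphs]{Exact approximation thresholds for job shops under monotone classes of conflict graphs, with bounded numbers of machines and operations per job}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider makespan minimization in a nonpreemptive job shop with a fixed number $m\ge2$ of machines, where jobs joined in a conflict graph may not overlap in time. Let $\cG$ be any infinite class of conflict graphs closed under taking subgraphs, and let $\rho$ be the largest fractional chromatic number of a graph on at most $m$ vertices all of whose blow-ups lie in $\cG$. For every fixed bound on the number of operations per job, and for arbitrary processing times, we give a polynomial-time $(\rho+\varepsilon)$-approximation algorithm. Conversely, every ratio in $[1,\rho)$ is NP-hard to achieve once this bound is a large enough constant, even with bounded processing times. In this sense the threshold is $m$ for arbitrary conflict graphs, so processing the jobs one at a time has the best possible guarantee unless $\mathrm{P}=\mathrm{NP}$. The threshold is $\min\{k,m\}$ for $k$-colorable graphs and $\Theta(\sqrt{m/\log m})$ for triangle-free graphs. It equals $1$ exactly when $\cG$ omits a complete bipartite graph, and is at least $2$ otherwise.
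\end{abstract}

\maketitle

\section{Introduction}

In a job shop, each job follows its own route through a set of machines. Jobs often need something besides the machines, such as an operator or a tool, and two jobs that need the same one must be kept apart in time. Tellache and Azerine~\cite{TA26} modeled this requirement by a graph on the jobs. They asked how the structure of this graph governs complexity and approximability, and which graph classes allow better guarantees. We answer the approximability question for every class closed under taking subgraphs, when the numbers of machines and of operations per job are bounded.

An instance of the Job Shop problem with Conflict graph (JSC), written $Jm|ConfG=(V,E)|C_{\max}$, has machines $M_1,\ldots,M_m$, jobs $J_1,\ldots,J_n$, and a simple graph $G$ on the jobs. Job $J_j$ is a sequence of $m_j$ operations $O_{ij}$, to be processed in order and without preemption. Each operation has a prescribed machine and a positive integer processing time $p_{ij}$, and consecutive operations of a job use different machines. Two operations are \emph{in conflict} if they share a machine or a job, or if their jobs are adjacent in $G$. Such operations may not overlap. We write $\opt$ for the minimum makespan, $L$ for the largest machine load, $p_{\max}$ for the largest processing time, and $[m]=\{1,\ldots,m\}$. Since $\opt\ge L$, processing the jobs one at a time is an $m$-approximation.

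A class $\cG$ of graphs is \emph{monotone} if it is closed under deleting vertices and edges, that is, under removing jobs and conflicts. It is \emph{infinite} if it contains arbitrarily large graphs. The \emph{blow-up} $R[t]$ of a graph $R$ replaces each vertex by an independent set of size $t$, called a \emph{part}, and each edge by a complete bipartite graph. We call $R$ a \emph{pattern} of $\cG$ if $R[t]\in\cG$ for all $t$. The \emph{fractional chromatic number} $\chi_f(R)$ is the least total weight of a nonnegative weighting of the independent sets of $R$ that covers every vertex with weight at least one. For an infinite monotone class, put
\begin{equation}\label{eq:rho}
\rho_m(\cG)=\max\{\chi_f(R): R\text{ is a pattern of }\cG\text{ with at most }m\text{ vertices}\}.
\end{equation}
The one-vertex graph is a pattern, so $1\le\rho_m(\cG)\le m$.

In this paper, we prove that $\rho_m(\cG)$ is the exact limit of approximability for every such class and every fixed $m\ge2$. If each job has at most $\mu$ operations, with $\mu$ fixed, the ratio $\rho_m(\cG)+\varepsilon$ is achievable in polynomial time for arbitrary processing times. Every ratio in $[1,\rho_m(\cG))$ is NP-hard to achieve for some constant $\mu$, even with bounded processing times. Without conflicts, instances with fixed $m$ and $\mu$ admit a polynomial-time approximation scheme (PTAS)~\cite{JSS03}. Our result extends this scheme to every monotone class that omits a complete bipartite graph. It also shows that arbitrary conflicts rule out any ratio $m-\varepsilon$ valid for all $\mu$, unless $\mathrm{P}=\mathrm{NP}$.

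Section~\ref{sec:literature} discusses earlier work. Section~\ref{sec:complexity} states the classification and proves its hardness part, and Section~\ref{sec:algorithms} gives the matching algorithm. Section~\ref{sec:classes} evaluates the threshold for particular classes, including some that are not monotone. Section~\ref{sec:conclusion} concludes.

\section{Literature review}\label{sec:literature}

For the job shop without conflicts and with $m$ and $\mu$ fixed, vector summation methods give schedules of length $L+O(p_{\max})$; see Sevast'janov~\cite{Sev94}. Shmoys, Stein and Wein~\cite{SSW94} obtained the ratio $2+\varepsilon$ in this setting, and Jansen, Solis-Oba and Sviridenko~\cite{JSS03} obtained a PTAS. When $\mu$ is unbounded, Mastrolilli and Svensson~\cite{MS11} showed that even two machines admit no PTAS unless NP has quasi-polynomial algorithms. Under that assumption, the bound on $\mu$ in our algorithm cannot be dropped, already for edgeless conflict graphs. More recently, Guruswami, Ren and Tang~\cite{GRT26} proved NP-hardness of every constant ratio for a different extension of the job shop, with arbitrary precedence constraints and an unrestricted number of machines.

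With a conflict graph on identical machines, list scheduling has ratio $(m+1)/2$~\cite{GG75,EHKR09}, and Even et al.~\cite{EHKR09} proved APX-hardness on two machines. Tellache and Boudhar studied open shops~\cite{TB17} and flow shops~\cite{TB18} with conflicts, and related the two-machine unit-time flow shop to minimum path covers. Cai et al.~\cite{Cai18} gave a $4/3$-approximation for that problem. The closest work is~\cite{TA26}, whose algorithmic guarantees concern two machines and unit times. It gives an exact algorithm for disjoint unions of cliques and a $4/3$-approximation for jobs with two operations. For the general JSC problem, we know of no earlier constant ratio below $m$, and of no published hardness result that approaches $m$.

Our proofs use several known ideas. Jobs with very different frequencies of operations hardly overlap; this was discovered by Feige and Scheideler~\cite{FS02} and used for hardness in~\cite{MS11}. Our encoding of labels is a variant of the long code~\cite{BGS98}, and we add an expander of trivial constraints as in Dinur~\cite{Din07}. On the algorithmic side, we use sampling in the manner of supersaturation arguments~\cite{ES83} and the pipelining of fluid schedules~\cite{BG99}. The treatment of long jobs follows~\cite{SW98,JSS03}.

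\section{Complexity analysis}\label{sec:complexity}

Fix $m\ge2$. We say that a class $\cG$ has \emph{threshold} $\rho\ge1$ on $m$ machines if the following two statements hold.
\begin{enumerate}[label=(\Alph*)]
\item For every fixed $\mu$ and $\varepsilon>0$, the instances with $G\in\cG$ and all $m_j\le\mu$ admit a polynomial-time $(\rho+\varepsilon)$-approximation algorithm.
\item For every $\rho'$ with $1\le\rho'<\rho$, there is a constant $\mu$ such that approximating $\opt$ within $\rho'$ is NP-hard on the instances with $G\in\cG$, all $m_j\le\mu$ and $p_{\max}\le\mu$.
\end{enumerate}

\begin{theorem}\label{thm:main}
For every fixed $m\ge2$, every infinite monotone class $\cG$ has threshold $\rho_m(\cG)$ on $m$ machines.
\end{theorem}

Statement (A) is Theorem~\ref{thm:approx} in the next section. Statement (B) follows from the result below.

\begin{theorem}\label{thm:hard}
Let $R$ be a graph on $[m]$ with at least one edge, and let $0<\varepsilon<1/2$. There is a constant $\mu$ such that it is NP-hard to distinguish between
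\[
\opt\le(1+\varepsilon)L\qquad\text{and}\qquad \opt\ge(\chi_f(R)-\varepsilon)L
\]
for $m$-machine instances in which all $m_j\le\mu$, $p_{\max}\le\mu$, and $G$ is a subgraph of a blow-up of $R$. The same holds if any prescribed parts of the blow-up are made into cliques of $G$.
\end{theorem}

To obtain (B) when $\rho_m(\cG)>1$, apply Theorem~\ref{thm:hard} with small $\varepsilon$ to a pattern $R$ attaining~\eqref{eq:rho}. If $R$ has fewer than $m$ vertices, leave the remaining machines unused. The conflict graphs produced belong to $\cG$ by monotonicity. The rest of this section proves Theorem~\ref{thm:hard}.

\subsection{The source problem}

We reduce from a form of label cover in which the constraints are well spread over the variables. Unless stated otherwise, expectations and probabilities refer to uniform choices.

\begin{lemma}\label{lem:lc}
For all $m\ge2$ and $0<\delta<1$, there are constants $q,\Delta$ and a finite set $\Gamma$ for which the following problem is NP-hard. The input is a set $U$ and a set $\cS$ of constraints. Each $s\in\cS$ specifies variables $u_{s,i}\in U$ and maps $\pi_{s,i}:\Z_q\to\Gamma$ for $i\in[m]$. For every $u$ and $i$, exactly $\Delta$ constraints have $u_{s,i}=u$. Moreover, for $i\ne i'$ and all $f_1,f_2:U\to\mathbb R$,
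\begin{equation}\label{eq:mixing}
\Ex_s\bigl[f_1(u_{s,i})f_2(u_{s,i'})\bigr]\le \Ex f_1\,\Ex f_2+\delta\sqrt{\Ex f_1^2\;\Ex f_2^2}.
\end{equation}
The task is to distinguish between two cases.
\begin{itemize}
\item \textup{Yes:} there is $\lambda:U\to\Z_q$ such that, for every $s$, the value $\pi_{s,i}(\lambda(u_{s,i}))$ is the same for all $i$.
\item \textup{No:} for all $i\ne i'$ and all $\lambda,\lambda':U\to\Z_q$,
\[
\Pr_s\bigl[\pi_{s,i}(\lambda(u_{s,i}))=\pi_{s,i'}(\lambda'(u_{s,i'}))\bigr]\le\delta .
\]
\end{itemize}
\end{lemma}

\begin{proof}
A \emph{game} is a bipartite multigraph in which each edge $e$ carries a map $\pi_e$ from left labels to right labels. A labeling satisfies $e$ if $\pi_e$ sends the label of its left end to that of its right end. The \emph{value} is the largest fraction of edges satisfied by a labeling. We use three known results.
\begin{enumerate}[label=(\roman*)]
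\item For some $c_0>0$, it is NP-hard to distinguish value $1$ from value at most $1-c_0$ in games with left degree $3$, right degree $5$, seven left labels and two right labels. These are the clause--variable games of 3SAT-5~\cite{ALMSS98,Fei98}.
\item For fixed label sets and fixed $c_1>0$, the $k$-fold product of a game of value at most $1-c_1$ has value $2^{-\Omega(k)}$~\cite{Raz98}.
\item For each $\delta$ there is $d$ such that, on any number of vertices, one can build in polynomial time a $d$-regular multigraph whose random walk matrix $A$ has norm at most $\delta/2$ on functions of mean zero~\cite[Chapter~21]{AB09}.
\end{enumerate}

Take a game from (i) and a multigraph from (iii) on its left vertices. Replace each edge of the game by $d$ parallel copies. Choose an integer $c$ with $\alpha=3/(3+5c)\le\delta/2$. For each left vertex $u$, add $c$ new right vertices. Join each of them by five parallel edges to each of the $d$ neighbors of $u$, counted with multiplicity. All new edges carry the same constant map.

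The new game has right degree $5d$ and left degree $(3+5c)d$, and its value is either $1$ or at most $1-\alpha c_0$. Its left--right--left random walk has the symmetric matrix $P=\alpha P_0+(1-\alpha)A^2$, where $P_0$ is the corresponding matrix of the original game. Hence $P$ has norm at most $\delta$ on functions of mean zero.

Now take the $k$-fold product, with a constant $k$ for which (ii) reduces the value in the second case to at most $\delta$. The product is regular on each side, with constant degrees. Its walk matrix $P^{\otimes k}$ still has norm at most $\delta$ on functions of mean zero. Let $U$ be its left side, identify its left labels with $\Z_q$, and let $\Gamma$ be its set of right labels.

For each sequence of $m$ edges with a common right end, repetitions allowed, create a constraint consisting of their left ends and their maps. Regularity gives $\Delta$. For $i\ne i'$, the pair $(u_{s,i},u_{s,i'})$ is one step of the walk from a uniform start, which gives~\eqref{eq:mixing}. Value $1$ gives the Yes case. Finally, given $\lambda$ and $\lambda'$, label each right vertex $v$ by $\pi_e(\lambda'(u))$ for a random edge $e=uv$ at $v$. The expected fraction of edges satisfied by $\lambda$ and this labeling is the probability in the No case. That probability is therefore at most the value.
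\end{proof}

\subsection{Construction of the instance}

The jobs have $m$ types, and a job of type $i$ spends almost all its time on $M_i$. Each job travels repeatedly around a cycle of points. A point records, for every possible label, the time modulo $N$ at which it should be visited if that label is correct. A good labeling then synchronizes the whole shop. We will show that, in the No case, types adjacent in $R$ can hardly overlap at all.

Choose $\eta\le\varepsilon/(17m^3)$ such that $Q=1/\eta$ is a positive integer, and take an input of Lemma~\ref{lem:lc} with $\delta=\eta^5$. Put
\[
K=\Z_q^m,\qquad \kappa=|K|=q^m,\qquad N=q^{m+6}\eta^{-8},
\]
and let $e_1,\ldots,e_m$ be the unit vectors of $K$. Let $\Omega$ be the set of all maps $\psi:\Z_q\to\Z_N$. We write $\psi+h$ for the map obtained by adding $h$ to every value.

\medskip\noindent\emph{Points, tests and ports.}
A \emph{point} is a triple $(i,u,\psi)\in[m]\times U\times\Omega$. A \emph{test} is a pair $(s,\tau)$, where $s\in\cS$ and $\tau:K\times\Gamma\to\Z_N$ is any map. For each $i\in[m]$ and $k\in K$, this test has a \emph{port} $(s,\tau,i,k)$ of type $i$. The port is located at the point $(i,u_{s,i},\psi)$ given by
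\begin{equation}\label{eq:port}
\psi(a)=\tau\bigl(k+ae_i,\ \pi_{s,i}(a)\bigr)\qquad(a\in\Z_q).
\end{equation}
The $q$ arguments of $\tau$ in~\eqref{eq:port} are distinct. Thus, for fixed $s,i,k$ and uniform $\tau$, the map $\psi$ is uniform in $\Omega$. In particular, every point carries exactly
\[
\Lambda=\Delta\kappa N^{\kappa|\Gamma|-q}
\]
ports. Fix a linear order on the tests.

\medskip\noindent\emph{Jobs and conflicts.}
For each $i\in[m]$, $u\in U$ and $\varphi\in\Omega$ with $\varphi(0)=0$, create a job $(i,u,\varphi)$ of type $i$. It \emph{owns} the $N$ points $(i,u,\varphi+h)$, $h\in\Z_N$, and the ports located there. Each point has exactly one owner, and each type has $n_0=|U|N^{q-1}$ jobs.

Two jobs, possibly equal, are \emph{partners} if they own ports of a common test. A job of type $i$ and a job of type $i'$ are adjacent in $G$ if and only if $ii'\in E(R)$ and they are not partners. Thus $G$ is a subgraph of $R[n_0]$, with the types as parts.

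\medskip\noindent\emph{Frequencies.}
A job owns $N\Lambda$ ports and a test has $m\kappa$ ports, so a job has at most $D=m\kappa N\Lambda$ partners. Call two distinct tests \emph{close} if a port of one and a port of the other are owned by partners. Each test is close to at most $m\kappa\cdot D\cdot N\Lambda=D^2$ others. With $F=D^2+1$, we can therefore greedily give each test a \emph{frequency} in $\{0,\ldots,F-1\}$ so that close tests have different frequencies.

\medskip\noindent\emph{Operations.}
Put $r=2D/\eta$, so that $m/r\le\eta$. A \emph{segment} of type $i$ and frequency $f$ consists of $r^f$ repetitions of the following sequence: a \emph{long} operation of length $r^{F-f}$ on $M_i$, followed by unit operations on $M_{i+1},\ldots,M_{i+m-1}$, with indices modulo $m$. The long operations of a segment have total length $r^F$, and the whole segment has length at most $(1+\eta)r^F$.

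Job $(i,u,\varphi)$ consists of $QN$ consecutive \emph{stages} $h=0,\ldots,QN-1$. Stage $h$ \emph{visits} the point $(i,u,\varphi+h)$. It contains one segment of type $i$ for each port at that point, with the frequency of the port's test. These segments follow the order of the tests, with ties broken arbitrarily.

\medskip
The numbers of operations per job and the processing times depend only on $m$ and $\varepsilon$, and the instance is built in polynomial time. The long operations of each type have total length
\[
W=QN\,n_0\Lambda r^F.
\]
Each type has at most $W/r$ long operations, and each of these is followed by one unit operation on every other machine. Hence
\begin{equation}\label{eq:LW}
W\le L\le(1+\eta)W.
\end{equation}

\subsection{Analysis of the reduction}

\begin{lemma}\label{lem:yes}
In the Yes case, there is a feasible schedule of length at most $(1+\eta)^2W$ in which no two jobs of the same type overlap.
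\end{lemma}

\begin{proof}
Let $\lambda$ be the labeling, and let $b_s$ be the common value of $\pi_{s,i}(\lambda(u_{s,i}))$. We use rounds $z=0,\ldots,(Q+1)N-1$. In round $z$, job $(i,u,\varphi)$ performs stage $z-\varphi(\lambda(u))$ if that stage exists, where $\varphi(\lambda(u))$ is read in $\{0,\ldots,N-1\}$. Every job thus performs all its stages in order.

Call a point $(i,u,\psi)$ \emph{current} in round $z$ if $\psi(\lambda(u))\equiv z\pmod N$. Each job owns exactly one current point, and its stage in round $z$, if any, visits that point. By~\eqref{eq:port}, the port $(s,\tau,i,k)$ is at a current point if and only if
\[
\tau\bigl(k+\lambda(u_{s,i})e_i,\ b_s\bigr)\equiv z\pmod N.
\]
The ports at current points are therefore partitioned into the groups
\[
\bigl\{(s,\tau,i,\,c-\lambda(u_{s,i})e_i): i\in[m]\bigr\},
\]
one for each test $(s,\tau)$ and each $c\in K$ with $\tau(c,b_s)\equiv z$. A group has one port of each type, so the round has $n_0\Lambda$ groups.

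The segments of a group have the same frequency and belong to pairwise partners. Run them side by side without idle time, omitting those of jobs that have no stage in this round. Their long operations coincide in time and use different machines. In the $l$-th unit slot after these operations, type $i$ uses $M_{i+l}$, so the machines are again different.

Process the groups one after another in the order of their tests. This respects the order within each stage, because segments of a stage that belong to the same test are identical and consecutive. The total length is at most $(Q+1)Nn_0\Lambda(1+\eta)r^F=(1+\eta)^2W$.
\end{proof}

For the next two lemmas, fix a feasible schedule and an edge $ii'$ of $R$. If a long operation of type $i$ overlaps one of type $i'$, their jobs are partners. The two operations therefore have different frequencies or belong to the same test. We bound the two kinds of overlap separately.

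\begin{lemma}\label{lem:freq}
Long operations of types $i$ and $i'$ with different frequencies overlap for a total time of at most $\eta W$.
\end{lemma}

\begin{proof}
Charge each overlap to the longer operation $o$, of length $p(o)$. A job of the other type has a unit operation on the machine of $o$ between any two of its long operations. Hence at most one of its long operations overlaps $o$. If that operation is shorter than $o$, its length is at most $p(o)/r$. There are at most $D$ partners, so $o$ is charged at most $Dp(o)/r$. The total is at most $2DW/r=\eta W$.
\end{proof}

\begin{lemma}\label{lem:no}
In the No case, long operations of types $i$ and $i'$ that belong to the same test overlap for a total time of at most $31\eta W$.
\end{lemma}

\begin{proof}
We cut time into windows in which an average job visits only a few points, and extract labelings from each window.

\medskip\noindent\emph{Step 1: windows.}
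Sort the $2n_0QN$ stages of types $i$ and $i'$ by starting time, and split the list into $QN$ blocks of $2n_0$ stages. The \emph{window} of a block runs from its first starting time to the first starting time of the next block. The last window runs to the end of the schedule.

A stage \emph{meets} a window if it is processed there for positive time. Such a stage either lies in the block of the window, or has started and not yet finished at the beginning of the window. Each job has at most one stage of the second kind. Thus at most $4n_0$ stages meet a window.

Fix a window. Let $g_u(\psi)$ be the number of stages that meet it and visit $(i,u,\psi)$, and put $w_u=N\,\Ex_\psi g_u(\psi)$. Define $g'_u$ and $w'_u$ in the same way for type $i'$. Since $\sum_\psi g_u(\psi)=N^{q-1}w_u$, we have
\begin{equation}\label{eq:avg}
\Ex_u w_u\le4,\qquad \Ex_u w'_u\le4.
\end{equation}

Let $r^Fy(s,\tau)$ be the time in the window during which long operations of types $i$ and $i'$ of the test $(s,\tau)$ overlap, and put
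\[
y(s)=\frac N\kappa\,\Ex_\tau y(s,\tau).
\]
There are $\Delta|U|N^{\kappa|\Gamma|}=n_0\Lambda N/\kappa$ tests. The overlap to be bounded within this window is therefore
\[
r^Fn_0\Lambda\,\Ex_s y(s)=\frac{W}{QN}\,\Ex_s y(s).
\]
As there are $QN$ windows, it suffices to prove $\Ex_s y(s)\le31\eta$.

For a constraint $s$, write $u=u_{s,i}$ and $u'=u_{s,i'}$. Let $\psi_k$ and $\psi'_k$ be the maps~\eqref{eq:port} of the ports $(s,\tau,i,k)$ and $(s,\tau,i',k)$. Within the window, the long operations of these ports run for at most $r^Fg_u(\psi_k)$ and $r^Fg'_{u'}(\psi'_k)$, respectively. Summing over the ports of either type and averaging over $\tau$ gives
\begin{equation}\label{eq:mass}
y(s)\le\min\{w_u,w'_{u'}\}.
\end{equation}
Considering each pair of ports separately gives
\begin{equation}\label{eq:pairs}
y(s)\le\frac N\kappa\sum_{k,k'\in K}\Ex_\tau\min\{g_u(\psi_k),g'_{u'}(\psi'_{k'})\}.
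\end{equation}

\medskip\noindent\emph{Step 2: heavy constraints.}
Put $B=\eta^{-2}$. Call $s$ \emph{heavy} if $w_u>B$ or $w'_{u'}>B$, and \emph{light} otherwise. By~\eqref{eq:mass}, $y(s)\le\sqrt{w_uw'_{u'}}$. Apply~\eqref{eq:mixing} to
\[
f_1(v)=\sqrt{w_v}\cdot\mathbf 1[w_v>B],\qquad f_2(v)=\sqrt{w'_v}.
\]
By~\eqref{eq:avg}, $\Ex f_1\le4/\sqrt B=4\eta$, $\Ex f_2\le2$, and both second moments are at most $4$. The constraints with $w_u>B$ thus contribute at most $8\eta+4\delta\le12\eta$ to $\Ex_s y(s)$. By symmetry, all heavy constraints together contribute at most $24\eta$.

\medskip\noindent\emph{Step 3: weights on the labels.}
Put $\theta=\eta^3/q^2$, and let $u$ be any variable with $w_u\le B$. For $l\ge1$, $a\in\Z_q$ and $z\in\Z_N$, define
\[
w_{u,l}=N\Pr_\psi[g_u(\psi)\ge l],\qquad
\xi_{u,l}(a,z)=\Pr_\psi\bigl[g_u(\psi)\ge l\bigm|\psi(a)=z\bigr].
\]
Then $\sum_l w_{u,l}=w_u$, and $\sum_z\xi_{u,l}(a,z)=w_{u,l}$ for every $a$. Let $Z_l$ be the set of pairs $(a,z)$ with $\xi_{u,l}(a,z)\ge\theta$, so that $|Z_l|\le qw_{u,l}/\theta$.

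Each event $\psi(a)=z$ has probability $1/N$, and two distinct such events occur together with probability at most $1/N^2$. The Bonferroni inequality yields
\[
\frac{w_{u,l}}N\ \ge\ \frac1N\sum_{(a,z)\in Z_l}\xi_{u,l}(a,z)-\frac{|Z_l|^2}{N^2}.
\]
Since $w_{u,l}\le B$ and $N\ge q^2B/\theta^2$, we have $|Z_l|^2/N\le w_{u,l}$. The sum over $Z_l$ is therefore at most $2w_{u,l}$. Consequently, the weights
\[
\nu_u(a)=\sum_{l\ge1}\ \sum_{z:(a,z)\in Z_l}\xi_{u,l}(a,z)
\]
satisfy $\sum_a\nu_u(a)\le2B$. Put $\nu_u=0$ when $w_u>B$. Define $\xi'$ and $\nu'$ in the same way from $g'$.

Let $C_s$ be the set of pairs $(a,a')$ with $\pi_{s,i}(a)=\pi_{s,i'}(a')$. Choose two independent random labelings such that $\Pr[\lambda(v)=a]\ge\nu_v(a)/(2B)$ and $\Pr[\lambda'(v)=a]\ge\nu'_v(a)/(2B)$ for all $v$ and $a$. The No condition holds for every outcome, and so
\begin{equation}\label{eq:decode}
\Ex_s\sum_{(a,a')\in C_s}\nu_{u_{s,i}}(a)\,\nu'_{u_{s,i'}}(a')\le4B^2\delta=4\eta.
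\end{equation}

\medskip\noindent\emph{Step 4: light constraints.}
Let $s$ be light and fix $k\in K$. By~\eqref{eq:port}, $\psi_k(a)$ and $\psi'_{k'}(a')$ are the same entry of $\tau$ exactly when
\[
k'=k+ae_i-a'e_{i'}\qquad\text{and}\qquad(a,a')\in C_s.
\]
Since $i\ne i'$, the first equation has at most one solution $(a,a')$ for each $k'$.

Thus each $(a,a')\in C_s$ gives one $k'$ for which the two maps share this entry and no other. Conditionally on the value of the shared entry, the maps are independent. Using $\min\{x,x'\}=\sum_{l\ge1}\mathbf 1[x\ge l]\,\mathbf 1[x'\ge l]$ for nonnegative integers, we obtain
\begin{align*}
N\,\Ex_\tau\min\{g_u(\psi_k),g'_{u'}(\psi'_{k'})\}
&=\sum_{l}\sum_z\xi_{u,l}(a,z)\,\xi'_{u',l}(a',z)\\
&\le\nu_u(a)\nu'_{u'}(a')+\theta(w_u+w'_{u'}).
\end{align*}
Here the first term covers the products in which both factors are at least $\theta$, and the second covers the others.

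For every remaining $k'$, the maps $\psi_k$ and $\psi'_{k'}$ are independent. Since $\min\{x,x'\}\le xx'$ for nonnegative integers, the left-hand side above is then at most $w_uw'_{u'}/N\le B^2/N$. Substituting in~\eqref{eq:pairs} gives
\begin{align*}
y(s)&\le\sum_{(a,a')\in C_s}\nu_u(a)\nu'_{u'}(a')+2q^2\theta B+\frac{\kappa B^2}N\\
&\le\sum_{(a,a')\in C_s}\nu_u(a)\nu'_{u'}(a')+3\eta.
\end{align*}
By~\eqref{eq:decode}, the light constraints contribute at most $7\eta$ to $\Ex_sy(s)$. With Step~2, this gives $\Ex_sy(s)\le31\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
In the Yes case, Lemma~\ref{lem:yes} and~\eqref{eq:LW} give $\opt\le(1+\varepsilon)L$.

In the No case, take any feasible schedule. At each time, consider the set of types that are processing a long operation. By Lemmas~\ref{lem:freq} and~\ref{lem:no}, this set contains a given edge of $R$ for a total time of at most $32\eta W$. It is therefore independent in $R$ except during a total time of at most $16m^2\eta W$. Each type belongs to the set for a total time of exactly $W$, because its long operations share a machine.

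Weight each independent set of $R$ by the time for which it occurs. Every vertex is then covered with weight at least $(1-16m^2\eta)W$. By the definition of $\chi_f$ and by~\eqref{eq:LW},
\[
\opt\ge\chi_f(R)(1-16m^2\eta)W\ge\chi_f(R)(1-17m^2\eta)L\ge(\chi_f(R)-\varepsilon)L.
\]
Finally, adding conflicts within a type cannot decrease $\opt$, and it leaves the schedule of Lemma~\ref{lem:yes} feasible. This proves the last assertion.
\end{proof}

\section{Approximation algorithms}\label{sec:algorithms}

Throughout this section, $m\ge2$ and an infinite monotone class $\cG$ are fixed, and $\rho=\rho_m(\cG)$. There are finitely many graphs on at most $m$ vertices. Hence there is a constant $t_0$ such that any of them with $R[t_0]\in\cG$ is a pattern. The algorithms depend on $\cG$ only through $t_0$ and never test membership in $\cG$.

\subsection{An upper bound in terms of the machine loads}

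\begin{theorem}\label{thm:load}
For every fixed $\mu$ and $\varepsilon>0$, there is a constant $c$ such that, for any instance with $G\in\cG$ and all $m_j\le\mu$, a feasible schedule of length at most
\[
(\rho+\varepsilon)L+c\,p_{\max}
\]
can be found in polynomial time.
\end{theorem}

We first treat jobs with a single operation. Applying the bipartite Ramsey theorem~\cite{GRS90} to one pair of sets at a time gives a constant $t$ with the following property. In any graph, given at most $m$ disjoint vertex sets of size $t$, we can choose $t_0$ vertices from each so that any two chosen sets are joined by all possible edges or by none. Put $\gamma=2^{-m-1}t^{-m}$.

Let $\varnothing\ne I\subseteq[m]$. For each $i\in I$, let $X_i$ be a nonempty set of single-operation jobs on $M_i$, with total length $p(X_i)$. For $S\subseteq I$, an \emph{$S$-tuple} consists of one job from each $X_i$ with $i\in S$. It is \emph{free} if no two of its jobs are adjacent in $G$. Draw the entries of a tuple independently, with probabilities proportional to their lengths, and call $S$ \emph{dense} if the resulting $S$-tuple is free with probability at least $\gamma$.

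\begin{lemma}\label{lem:dense}
Suppose that $G\in\cG$ and that, for each $i\in I$, every job in $X_i$ has length at most $p(X_i)/(mt^2)$. Then there is a graph $R$ on $I$ with $\chi_f(R)\le\rho$ all of whose independent sets are dense.
\end{lemma}

\begin{proof}
Draw $t$ jobs independently from each $X_i$, with probabilities proportional to their lengths. The probability that some job is drawn twice is at most $m\binom t2/(mt^2)<1/2$. The probability that the sample contains a free $S$-tuple for some $S$ that is not dense is at most $2^mt^m\gamma=1/2$. Hence there is a sample for which neither event occurs.

Choose sets of size $t_0$ in this sample as in the definition of $t$. Join $i$ and $i'$ in $R$ when their sets are completely joined in $G$. Then $R[t_0]$ is a subgraph of $G$, so $R$ is a pattern and $\chi_f(R)\le\rho$. If $S$ is independent in $R$, the chosen sets contain a free $S$-tuple, so $S$ is dense.
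\end{proof}

The next lemma lets us keep the machines of a dense set busy without preemption, however different the processing times are. Given a family of $S$-tuples, one of its members and an index $i\in S$, a \emph{replacement} is a job of $X_i$ that can be put in position $i$ of that member so that the tuple stays in the family.

\begin{lemma}\label{lem:family}
If $S$ is dense, one can find in polynomial time a nonempty family $\cF_S$ of free $S$-tuples such that, for every member and every $i\in S$, the replacements have total length greater than $\gamma p(X_i)/(2m)$.
\end{lemma}

\begin{proof}
Start with all free $S$-tuples, of which there are at most $n^m$. While some member and some index $i$ violate the condition, delete all members that agree with it outside position $i$. The probability mass deleted is at most $\gamma/(2m)$ times the probability of the entries outside position $i$. For a given $i$, each choice of those entries is handled at most once. The total mass deleted is thus at most $m\cdot\gamma/(2m)<\gamma$, and the family remains nonempty.
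\end{proof}

\begin{lemma}\label{lem:single}
Theorem~\ref{thm:load} holds for $\mu=1$.
\end{lemma}

\begin{proof}
Put $\sigma=\gamma\varepsilon L/(4m^2)$, so that $L/\sigma$ is a constant. If $p_{\max}>\sigma/2^m$, process the jobs one at a time, which takes at most $mL=O(p_{\max})$. Assume therefore that $p_{\max}\le\sigma/2^m$.

We schedule in phases. At the start of a phase, let $X_i$ be the set of unscheduled jobs on $M_i$, and let $I=\{i:p(X_i)\ge\varepsilon L/m\}$. If $I$ is empty, finish by processing the remaining jobs one at a time, which takes at most $\varepsilon L$.

Otherwise, $\gamma\le t^{-2}$ gives $p_{\max}\le p(X_i)/(mt^2)$ for all $i\in I$. By trying all graphs on $I$, find one with the least fractional chromatic number among those whose independent sets are all dense. By Lemma~\ref{lem:dense}, it provides weights $x_S\ge0$ on dense sets with
\[
\sum_Sx_S\le\rho,\qquad \sum_{S\ni i}x_S=1\quad(i\in I).
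\]
Equality can be imposed because subsets of independent sets are independent. Compute the families $\cF_S$. In each of them, the replacements for any entry have total length greater than $2\sigma$.

The phase consists of one run for each $S$ with $x_S>0$. To begin a run, take any member of $\cF_S$ and replace its entries, one by one, by jobs not yet used. Start the resulting jobs together at local time $0$. Whenever a job finishes before local time $x_S\sigma$, immediately start an unused replacement on its machine and update the tuple. Simultaneous completions are handled one at a time. The run ends when all its jobs have finished.

The jobs in process always belong to one member of $\cF_S$, so the run is feasible. Each machine of $S$ processes a load between $x_S\sigma$ and $x_S\sigma+p_{\max}$. At every moment of the phase, the jobs used from $X_i$ thus have total length at most $\sigma+2^mp_{\max}\le2\sigma$. An unused replacement therefore exists whenever one is needed.

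A phase lasts at most $\rho\sigma+2^mp_{\max}$ and removes a load of at least $\sigma$ from each machine of $I$. A machine that takes part in the last phase takes part in all of them, so there are at most $L/\sigma$ phases. The total length is at most $\rho L+(L/\sigma)2^mp_{\max}+\varepsilon L$.
\end{proof}

We also need a standard rounding fact.

\begin{lemma}\label{lem:round}
Suppose that each of $n$ items has an explicit list of rational vectors in $[0,p]^d$ and a rational probability distribution on this list. One can choose in polynomial time one vector per item so that their sum exceeds the expected sum by at most $dp$ in each coordinate.
\end{lemma}

\begin{proof}
The distributions with the given expected sum are the nonnegative solutions of $n+d$ linear equations. A basic solution has at most $n+d$ positive variables, so at most $d$ items are split between several vectors. Choose arbitrarily for those items.
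\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:load}]
Choose $\varepsilon_1>0$ with $(1+\varepsilon_1)(m+\varepsilon_1)\le m+\varepsilon$, and put $b=\lceil\mu/\varepsilon_1\rceil$. Let $L_{i,h}$ be the total length of the operations that use $M_i$ and have position $h$ in their job. Assign each job fractionally to $b$ batches in equal shares. Apply Lemma~\ref{lem:round} with one coordinate for each batch, machine and position. This partitions the jobs so that each batch contributes at most $L_{i,h}/b+bm\mu p_{\max}$ to $L_{i,h}$.

For $z=2,\ldots,b+\mu$, let step $z$ consist of the $h$-th operations of the jobs in batch $z-h$, over all $h$. Processing the steps in order respects the precedence constraints. The operations of one step belong to distinct jobs. They form a single-operation instance whose conflict graph is an induced subgraph of $G$, and whose machine loads are at most $L/b+bm\mu^2p_{\max}$.

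Schedule each step by Lemma~\ref{lem:single} with $\varepsilon_1$. Since $\rho\le m$, the total length is at most
\[
\frac{b+\mu}{b}(\rho+\varepsilon_1)L+O(p_{\max})\le(\rho+\varepsilon)L+O(p_{\max}).\qedhere
\]
\end{proof}

\subsection{Arbitrary processing times}

It remains to remove the additive term. We enumerate the relative order of the longest jobs and distribute the short jobs around them by linear programming. The linear program ignores conflicts between short jobs, which Theorem~\ref{thm:load} resolves afterwards.

\begin{theorem}\label{thm:approx}
For every fixed $\mu$ and $\varepsilon>0$, the instances with $G\in\cG$ and all $m_j\le\mu$ admit a deterministic polynomial-time $(\rho+\varepsilon)$-approximation algorithm.
\end{theorem}

\begin{proof}
Assume $\varepsilon\le1$. It suffices to achieve the ratio $\rho+(2m+1)\varepsilon$. Scale time so that the total processing time is $1$, which gives $\opt\ge1/m$. Let $c$ be the constant of Theorem~\ref{thm:load}, and define
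\[
\delta_0=1,\qquad T_h=\lceil2\mu/\delta_h\rceil+1,\qquad \delta_{h+1}=\frac{\varepsilon}{(4m^2+c)T_h^2}.
\]
The sequence $(\delta_h)$ decreases. Hence, for some $h<\lceil1/\varepsilon\rceil$, the jobs with length in $(\delta_{h+1},\delta_h]$ have total length at most $\varepsilon$. These jobs will be processed one at a time at the end.

Put $T=T_h$ and $\delta=\delta_{h+1}$. Call a job \emph{big} if its length exceeds $\delta_h$, and \emph{small} if its length is at most $\delta$. Big jobs have at most $\mu/\delta_h$ operations in total, and $T$ is bounded by a constant.

We divide the schedule into $T$ consecutive intervals. An \emph{outline} assigns to each big operation a nonempty range of consecutive intervals. Operations in conflict must receive disjoint ranges, and the ranges of a job must follow the order of its operations. There are only constantly many outlines.

Given an outline, a \emph{placement} of a small job assigns its operations to intervals in nondecreasing order. No operation may be assigned to the range of a big operation in conflict with it. Consider the linear program with a length $\ell_k\ge0$ for each interval and a probability distribution on the placements of each small job. It minimizes $\sum_k\ell_k$ subject to two conditions:
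\begin{itemize}
\item the range of each big operation has total length at least its processing time;
\item the expected load of small operations on each machine in interval $k$ is at most $\ell_k$.
\end{itemize}
Each small job has at most $T^\mu$ placements, so the program has polynomial size.

For some outline, its value is at most $\opt+T\delta$. To see this, cut an optimal schedule at the starting and completion times of the big operations. This gives at most $T$ half-open intervals and an outline; add empty intervals if necessary. Assign each small operation to the interval in which it starts. It overlaps every big operation occupying that interval, so this defines placements. The load assigned to a machine in an interval exceeds the length of the interval by at most $\delta$. Adding $\delta$ to every length therefore gives a feasible solution.

Solve the program for all outlines and keep the best solution. By Lemma~\ref{lem:round} with $d=mT$, choose one placement per small job so that every machine load in interval $k$ is at most $\ell_k+mT\delta$.

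The operations of a small job assigned to one interval are consecutive, and we regard them as one job. These jobs form an instance whose conflict graph is an induced subgraph of $G$. Schedule it by Theorem~\ref{thm:load}, and lengthen interval $k$ if this schedule does not fit. Its new length is at least $\ell_k$ and at most
\[
(\rho+\varepsilon)(\ell_k+mT\delta)+c\delta.
\]
Start each big operation at the beginning of its range.

The outline and the placements enforce all constraints that involve a big operation, as well as precedence between different intervals. The schedules within the intervals enforce the remaining constraints. As $\rho+\varepsilon\le2m$, the intervals have total length at most
\begin{align*}
(\rho+\varepsilon)(\opt+T\delta+mT^2\delta)+cT\delta
&\le(\rho+\varepsilon)\opt+(4m^2+c)T^2\delta\\
&=(\rho+\varepsilon)\opt+\varepsilon.
\end{align*}
Appending the jobs set aside adds at most $\varepsilon$, and $2\varepsilon\le2m\varepsilon\,\opt$. This proves the theorem and completes the proof of Theorem~\ref{thm:main}.
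\end{proof}

\section{Special classes of conflict graphs}\label{sec:classes}

Thresholds below are meant in the sense of (A) and (B), for a fixed $m\ge2$ and a bounded number of operations per job.

\begin{corollary}\label{cor:ptas}
Let $\cG$ be an infinite monotone class. If $\cG$ omits some complete bipartite graph, the instances with $G\in\cG$ admit a PTAS for every fixed $\mu$. Otherwise, the threshold of $\cG$ is at least $2$.
\end{corollary}

\begin{proof}
In the first case no pattern has an edge, so $\rho_m(\cG)=1$. In the second case $K_2$ is a pattern.
\end{proof}

The first case includes planar graphs, graphs of bounded degree or degeneracy, and graphs without $4$-cycles.

\begin{corollary}\label{cor:values}
The threshold on $m$ machines is
\begin{enumerate}[label=\textup{(\roman*)}]
\item $m$ for the class of all graphs;
\item $\min\{k,m\}$ for $k$-colorable graphs, even if no coloring is given;
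\item for $K_s$-free graphs with $s\ge2$, the largest fractional chromatic number of a $K_s$-free graph on at most $m$ vertices.
\end{enumerate}
For triangle-free graphs, it equals $2$ when $m\le4$, equals $5/2$ when $m=5$, and grows as $\Theta(\sqrt{m/\log m})$.
\end{corollary}

\begin{proof}
These classes are monotone and closed under blow-ups, so their patterns are exactly their members. Theorem~\ref{thm:main} gives (i)--(iii).

The only triangle-free graph on at most five vertices that is not bipartite is $C_5$, and $\chi_f(C_5)=5/2$. Every triangle-free graph on $v$ vertices has an independent set of size $\Omega(\sqrt{v\log v})$~\cite{AKS80}. Removing such sets repeatedly colors a triangle-free graph on $m$ vertices with $O(\sqrt{m/\log m})$ colors. Conversely, some triangle-free graphs on $m$ vertices have independence number $O(\sqrt{m\log m})$~\cite{Kim95}, and $\chi_f$ is at least $m$ divided by the independence number.
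\end{proof}

The equivalence in~\cite[Theorem~1]{TA26} replaces each conflict edge by a resource of unit capacity and preserves the feasible schedules. Part (i) therefore also shows that the resource-constrained job shop $Jm|res^t.11|C_{\max}$ is NP-hard to approximate within $m-\varepsilon$ for every fixed $m\ge2$.

The last assertion of Theorem~\ref{thm:hard} reaches some classes that are not monotone.

\begin{corollary}\label{cor:hereditary}
\begin{enumerate}[label=\textup{(\roman*)}]
\item For fixed $a,b$ with $a+b\ge2$, conflict graphs given with a partition into at most $a$ cliques and at most $b$ independent sets have threshold $\min\{a+b,m\}$. In particular, split graphs have threshold $2$.
\item If $H$ is not an induced subgraph of the four-vertex path $P_4$, the graphs with no induced copy of $H$ have threshold $2$ on two machines.
\end{enumerate}
\end{corollary}

\begin{proof}
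(i) Each clique can be processed sequentially in time at most $\opt$. Each independent set can be processed in time $(1+\varepsilon)\opt$ by Corollary~\ref{cor:ptas}. Concatenate these schedules, or process all jobs one at a time if that is shorter. For hardness, apply Theorem~\ref{thm:hard} to the complete graph on $\min\{a+b,m\}$ vertices, and make $\min\{a,m\}$ of the parts into cliques.

(ii) By (i), bipartite graphs, split graphs and complements of bipartite graphs each have threshold $2$. These classes are closed under induced subgraphs, so it suffices to show that one of them omits $H$. A graph in all three has at most four vertices, no triangle, and no independent set of size three. It is also different from $C_4$ and $2K_2$, which are not split. Every such graph is an induced subgraph of $P_4$.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

For a fixed number of machines and a bounded number of operations per job, we determined the approximation threshold of the JSC problem on every infinite monotone class of conflict graphs. The same number $\rho_m(\cG)$ plays two roles. When operations are short relative to $L$, a schedule of length about $\rho_m(\cG)L$ can always be found. When $\rho_m(\cG)>1$ and the bound on the number of operations is large enough, doing noticeably better is NP-hard, even if a schedule of length close to $L$ exists.

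Several questions remain. The number of operations in our hard instances grows as $\varepsilon$ decreases, so the best ratio for a given small $\mu$ is not determined here. The constants in the algorithm come from Ramsey's theorem and are far too large for practical use. Finally, a classification for classes closed only under induced subgraphs would be of interest. With two machines and one forbidden induced subgraph, Corollary~\ref{cor:hereditary} leaves only cographs and their subclasses.

\end{document}
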